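# The Head Start Needed to Detect an Additional Infection Source from Partial Timestamps in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an additional infection source can be detected from a subset of infection timestamps. The network is connected and has $N$ nodes, with degrees at most a constant $D\ge3$. Each node is observed independently with a fixed probability $p$, and the edge delays are i.i.d. truncated Gaussian. The *lead* of a source is the time by which it precedes the infection arriving from the other sources. On trees, the reduction step of Tang, Ji and Tay never reports a false source, and we check that it finds a bounded number of sources once their leads diverge. We determine how far this guarantee extends to graphs with cycles.

On a random $D$-regular graph with $p<1-1/(D-1)$, consider a randomly placed second source whose lead diverges but is at most a small multiple of $(\log N)^{1/3}$. Among all tests with vanishing false alarm probability, the best limiting detection probability is exactly $\zeta^{D+1}$, where $\zeta\in(0,1)$ solves $\zeta=p+(1-p)\zeta^{D-1}$. A direct extension of the tree rule attains it. Conversely, we give an $N^{1+o(1)}$-time algorithm that needs neither the mean nor the variance of the delays. On every network in our class with at most $N/2$ sources, it reports no false source and finds any given source whose lead is a large multiple of $(\log N)^{1/3}$, with probability tending to one. For exponential delays, the same results hold with exponent $1/2$.

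## I. Introduction

A disease can be imported into a population more than once, and a rumor or a piece of malware can be released at several places at different times. An investigator who knows the infection times of some nodes may then see a group that was infected well before its surroundings. The group may contain a new source. It may also have been reached by an old source, through nodes that nobody observed. In this paper, we determine how early such a group must be before the two explanations can be told apart.

### A. Related Works

Source estimation from timestamps was introduced in [1], and ranking methods based on the cost of a spreading tree were developed in [2]. Rigorous results mostly concern a single source. They cover lines and regular trees with randomly sampled timestamps [3], the number of time queries needed on a path [4], and bounded-degree networks observed through noisy diagnostic tests [5]. A recent survey is [6].

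For multiple sources, the method in [7] takes the number of sources as known and their start times as equal. The reference [8] studies belief propagation on random graphs when a positive fraction of the nodes start together, and gives numerical evidence for its optimality. With a snapshot of infection states in place of timestamps, [9] estimates several sources and their regions, and [10] tests network contagion against independent infections.

The closest work is that of Tang, Ji and Tay [11], in which the number of sources, their start times and the diffusion parameters are all unknown. Their Multiple Sources Reduction (MSR) algorithm forms source candidate clusters, and they prove that on a tree each cluster contains a source. For general graphs they apply MSR to breadth-first search trees, and point out that it may then produce clusters with no source. They also note that nearby sources may not be identifiable. To our knowledge, neither an optimal detection condition for general graphs nor a matching impossibility result was known in this setting.

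### B. Our Contributions

We fix the degree bound $D$ and the observation probability $p$. All sources share one delay distribution, whose hazard rate is positive, continuous and asymptotically proportional to $t^{\alpha-1}$ for some $\alpha\ge1$. Truncated Gaussian delays have $\alpha=2$, and exponential delays have $\alpha=1$. The relevant scale is
$$L=(\log N)^{1/(1+\alpha)}.$$

We first express MSR as a rule that applies to any graph and never reports a false source. A diverging lead suffices for this rule on trees with a bounded number of sources, and on all graphs if $p\ge1-1/(D-1)$ (Proposition 1). For smaller $p$, our two main results show that the worst-case lead needed is of order $L$.

- **Upper bound (Theorem 1).** On any connected graph with degrees at most $D$ and at most $N/2$ sources, our Hidden Path Screening (HPS) algorithm reports no false source and finds any given source with lead at least $C_*L$, with high probability. It uses only $D$, $p$ and $\alpha$.
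- **Lower bound (Theorem 2).** On random regular graphs, for diverging leads below $c_*L$, no test with vanishing false alarm probability is asymptotically more powerful than the MSR rule. This holds even if the test knows the delay distribution and the first source.

For example, take a random 3-regular graph with 20% of the timestamps observed. The optimal limiting detection probability is $1/256$ below the threshold and $1$ above it. The sources missed below the threshold can infect $e^{\Omega(L)}$ nodes, which exceeds every power of $\log N$.

The intuition for the exponent is as follows. One source can imitate a second source with lead $\Delta$ by sending the infection quickly along an unobserved path of about $\Delta$ edges. About $\Delta$ edges leaving this path must then each hold the infection back for a time of order $\Delta$. This has probability $\exp(-\Theta(\Delta^{1+\alpha}))$, and there are about $N$ places where it could happen.

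Our proofs use several known ideas: scanning over paths [12], the product form of the likelihood of a cascade [13], local modification in first passage percolation [14], and concentration through size-biased couplings [15].

Section II gives the model and revisits MSR. Section III presents and analyzes HPS. Section IV proves the lower bound, and Section V concludes.

*Notations:* We write $d(u,v)$ for the hop distance and $B(v,r)$ for the ball of radius $r$, so that $|B(v,r)|\le D^{r+1}$. Paths are simple, and $|P|$ is the number of edges of $P$. In a tree, $[u,v]$ is the path from $u$ to $v$. We let $q=1-p$ and $t_+=\max(t,0)$. Constants, including $c,C>0$ and those in $O(\cdot)$, depend only on $D$, $p$ and the delay distribution. We always take $N$ sufficiently large, and "w.h.p." means with probability tending to one as $N\to\infty$.

## II. Problem Formulation

Let $G=(V,E)$ be a connected graph with $N$ nodes and degrees at most $D$, where $D\ge3$. The edges carry i.i.d. positive delays $\tau_e$ with density $f$, survival function $\bar F$ and hazard rate $h=f/\bar F$. The following assumption holds throughout.

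**Assumption 1.** The function $h$ is continuous and positive on $[0,\infty)$, and $h(t)/(\alpha t^{\alpha-1})\to\kappa$ as $t\to\infty$, for some $\alpha\ge1$ and $0<\kappa<\infty$.

The truncated Gaussian distribution simulated in [11] satisfies this with $\alpha=2$ and $\kappa=1/(2\sigma^2)$. The assumption gives a constant $h_0>0$ such that
$$h_0\le h(t)\le C(1+t)^{\alpha-1},\qquad -\log\bar F(t)=(\kappa+o(1))t^\alpha\ \text{ as }t\to\infty.\tag{1}$$

Let $\tau(P)$ be the total delay of a path $P$, and $\tau(u,v)$ its minimum over paths from $u$ to $v$. Each source $s$ in a nonempty set $S$ starts at a deterministic time $a_s$. Node $v$ is infected at time
$$T_v=\min_{s\in S}\{a_s+\tau(s,v)\}.$$
Note that $|T_u-T_v|\le\tau(u,v)$. We say that $u$ is *earlier* than $v$ if $T_u<T_v$. The *region* $I_s$ consists of the nodes at which $s$ attains the minimum. Almost surely, the regions are disjoint and the times within each region are distinct.

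Each node belongs to the observed set $\mathcal V$ with probability $p\in(0,1)$, independently of everything else. An estimator sees $G$, $\mathcal V$ and $(T_v)_{v\in\mathcal V}$.

**Definition 1.** The *lead* of a source $s$ is
$$\Delta_s=\min_{s'\in S\setminus\{s\}}\{a_{s'}+\tau(s',s)\}-a_s,$$
with $\Delta_s=\infty$ if $|S|=1$. The *anchor* $\xi_s$ is the earliest observed node of $I_s$, if there is one. A set of observed nodes is *sound* if all its members are anchors. It *finds* $s$ if it contains $\xi_s$.

A sound set has at most $|S|$ members, and exactly $|S|$ if it finds every source.

**Lemma 1.** There are constants $0<c_1\le1\le c_2$ for which the following hold.

(i) If $v\in I_s\cap\mathcal V$ and $v\ne\xi_s$, then there is a path from $v$ to $\xi_s$ on which every node other than $v$ is earlier than $v$.

(ii) For $s\in V$ and $0\le z\le N$, let $\mathcal E(s,z)$ be the event that every path $P$ from $s$ satisfies
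$$c_1|P|-z\le\tau(P)\le c_2|P|+z,$$
and that $\tau(s,u)\le2z$ for some $u\in\mathcal V$. Then $\mathbb P(\mathcal E(s,z))\ge1-Ce^{-cz}$.

(iii) Let $s\in S$ and $r\ge0$. If $\mathcal E(s,z)$ holds and $\Delta_s>2c_2r+4z$, then $B(s,r)\subset I_s$, the anchor $\xi_s$ exists, $d(s,\xi_s)\le3z/c_1$, and
$$T_u-T_{\xi_s}\ge c_1d(s,u)-3z\quad\text{for all }u\in B(s,r).$$

*Proof.* (i) The fastest paths from $s$ to the nodes of $I_s$ form a tree, along which times increase away from $s$. Since $T_{\xi_s}<T_v$, the path from $v$ to $\xi_s$ in this tree has the stated property.

(ii) Choose $\theta>0$ with $\mathbb Ee^{-\theta\tau_e}\le1/(4D)$, and let $c_1=\min(1,\theta^{-1}\log2)$. By Markov's inequality, a path with $k$ edges violates the lower bound with probability at most $(2D)^{-k}e^{-\theta z}$. Since $\mathbb Ee^{\kappa\tau_e/2}<\infty$, for large $c_2$ it violates the upper bound with probability at most $(2D)^{-k}e^{-\kappa z/2}$. We sum over the at most $D^k$ paths of each length $k$.

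The ball $B(s,z/c_2)$ has at least $z/c_2$ nodes, so it meets $\mathcal V$ with probability at least $1-q^{z/c_2}$. When the path bounds hold, each of its nodes has $\tau(s,u)\le2z$.

(iii) For another source $s'$, the triangle inequality gives $a_{s'}+\tau(s',u)\ge a_s+\Delta_s-\tau(s,u)$. Hence $u\in I_s$ whenever $\tau(s,u)<\Delta_s/2$. This covers $B(s,r)$ and the observed node in (ii), so $\tau(s,\xi_s)\le2z$. The remaining claims follow from $\tau(s,u)\ge c_1d(s,u)-z$. ∎

### A. The Reduction Step as an Order Rule

On a tree, MSR repeatedly selects the earliest observed node $\xi$ that is not yet covered. It then covers each observed node $v$ for which the observed timestamps increase along $[\xi,v]$. Each selected node gives one cluster. The selected nodes have a description that makes sense on any graph.

**Definition 2.** A path is *hidden* if none of its interior nodes is observed. An observed node is *certified* if no hidden path joins it to an earlier observed node. The *order rule* outputs the set $\Xi_0$ of certified nodes.

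**Proposition 1.**

(i) The set $\Xi_0$ is almost surely sound.

(ii) On a tree with distinct timestamps, $\Xi_0$ is the set selected by MSR.

(iii) Suppose that $G$ is a tree and $|S|$ is bounded, or that $q(D-1)\le1$. If $\omega_N\to\infty$, then for each source $s$,
$$\mathbb P(\Delta_s\ge\omega_N,\ \Xi_0\text{ does not find }s)\to0.$$

*Proof.* (i) If an observed node $v$ is not an anchor, follow the path in Lemma 1(i) to the next observed node. This shows that $v$ is not certified.

(ii) If $v$ is covered by a selected node $\xi\ne v$, the preceding observed node on $[\xi,v]$ shows that $v$ is not certified. Conversely, suppose a hidden path joins $v$ to an earlier observed node $u$. Then $u$ is covered by some $\xi$ before $v$ can be selected. Since $[\xi,v]\subset[\xi,u]\cup[u,v]$, the observed nodes preceding $v$ on $[\xi,v]$ form an initial segment of those on $[\xi,u]$. Therefore $\xi$ also covers $v$.

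(iii) Fix an integer $j$. Apply Lemma 1 with $z=c_1j/3$ and an integer $r\to\infty$ such that $2c_2r+4z<\omega_N$. Outside an event of probability $Ce^{-cj}$, a lead of at least $\omega_N$ implies $B(s,r)\subset I_s$ and $\xi_s\in B(s,j)$. If $\xi_s$ is not certified, a hidden path from $\xi_s$ leaves $I_s$.

On a tree, let $I_{s'}$ be the first other region that this path enters. Regions are connected, so the nodes of $[s,s']$ at distances $j+1,\dots,r$ from $s$ are interior nodes of the path. The probability that they are all unobserved, for some $s'$, is at most $|S|q^{r-j}\to0$.

On a general graph, some node of $B(s,j+1)$ must lie in a connected set of at least $r-j$ unobserved nodes. After its first generation, the exploration of an unobserved component is dominated by a branching process with $\mathrm{Bin}(D-1,q)$ offspring. This process dies out if $q(D-1)\le1$, so the probability again tends to zero. Letting $j\to\infty$ completes the proof. ∎

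## III. Multiple Sources Estimation for General Graphs

The order rule treats every hidden path as a possible explanation. We now discard the paths that would force implausibly large delays on nearby edges.

### A. Hidden Path Screening

Fix an integer $\ell$ with
$$2(D^2\ell)^2q^{\ell/2}\le e^{-1},\tag{2}$$
and let $w=D\ell$. We partition $V$ into connected *cells*, each with between $\ell$ and $w$ nodes. To do so, root a spanning tree at a leaf and repeatedly remove a minimal subtree of descendants having at least $\ell$ nodes. Each removed subtree has at most $1+(D-1)(\ell-1)$ nodes. When fewer than $\ell$ nodes remain, add them to the last subtree removed.

Two cells are adjacent if an edge joins them, so a cell has at most $D^2\ell$ neighbors. A connected family of $j$ cells can be traversed by a walk of $2(j-1)$ steps from any of its members. Hence at most $(D^2\ell)^{2j}$ such families contain a given cell.

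The *cost* of a path $P$ with respect to $v\in\mathcal V$ is
$$\Phi_v(P)=\sum_{\text{cells }Q\text{ meeting }P}\ \max_{u\in Q\cap\mathcal V}(T_u-T_v)_+^\alpha.$$
We compare it with a threshold computed from the data:
$$\Gamma=4Dw^{\alpha-1}M^\alpha,\qquad M=\max\{|T_u-T_v|:uv\in E,\ u,v\in\mathcal V\}.$$
Empty maxima are zero. Let $m=\lfloor(\log N)^{2/3}\rfloor$.

> **Algorithm 1: Hidden Path Screening (HPS)**
>
> **Input:** $G$, $\mathcal V$, the observed timestamps, and $D,p,\alpha$.
>
> **Output:** A set $\Xi\subset\mathcal V$.
>
> 1. Construct the cells, compute $\Gamma$, and set $\Xi=\Xi_0$.
> 2. Add $v\in\mathcal V$ to $\Xi$ if, for some integers $1\le\rho\le k\le m$, both of the following hold:
>    - (a) No observed node in $B(v,\rho+k)$ is earlier than $v$.
>    - (b) Every path $P$ with $k$ edges that starts at distance $\rho$ from $v$, and never comes closer to $v$, has $\Phi_v(P)>\Gamma$.

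Step 1 takes linear time, since $\Xi_0$ can be computed from the earliest observed neighbor of each unobserved component. Step 2 examines $e^{O(m)}=N^{o(1)}$ paths per node. The overall time complexity is $N^{1+o(1)}$.

### B. Performance Guarantee

**Lemma 2.** Suppose that $|S|\le N/2$. With probability $1-O(N^{-1/4})$, the following hold.

(i) $\dfrac{\log N}{2D\kappa}\le M^\alpha\le\dfrac{2\log N}{\kappa}$.

(ii) For every $v\in\mathcal V$ and every path $P$ with $|P|\le m$ whose nodes all have times at most $T_v$, we have $\Phi_v(P)\le\Gamma$.

*Proof.* By (1), $\mathbb E\exp(\tfrac34\kappa\tau_e^\alpha)<\infty$. For a fixed set $E'$ of $O(m)$ edges, Markov's inequality shows that
$$\sum_{e\in E'}\tau_e^\alpha\le\frac{2\log N}{\kappa}\tag{3}$$
fails with probability at most $N^{-3/2}e^{O(m)}$. We apply this to each single edge, and to the edges inside each connected family of at most $m+1$ cells. There are at most $Ne^{O(m)}$ such sets, so (3) holds for all of them with probability at least $1-N^{-1/2+o(1)}$. The single edges give the upper bound in (i).

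For the lower bound, greedily choose at least $N/(2D^3)$ non-source nodes at pairwise distances at least three. Let $t^\alpha=\log N/(2D\kappa)$. For each chosen node, consider the event that it and its neighbors are observed, and all its incident delays exceed $t$. These events are independent, and each has probability at least $p^{D+1}\bar F(t)^D=N^{-1/2+o(1)}$. One of them therefore occurs, except with probability $\exp(-N^{1/2-o(1)})$. A non-source node $v$ has $T_v=T_u+\tau_{uv}$ for some neighbor $u$, so $M\ge t$.

For (ii), suppose a cell $Q$ meets $P$ at $y$, and let $u\in Q$. Then $T_u-T_v\le T_u-T_y$, which is at most the delay of a path inside $Q$ with fewer than $w$ edges. The cells are disjoint, so Hölder's inequality, (3) and (i) give
$$\Phi_v(P)\le w^{\alpha-1}\frac{2\log N}{\kappa}\le\Gamma.\qquad∎$$

**Theorem 1.** Under Assumption 1, there is a constant $C_*$ such that the following hold for every connected graph with degrees at most $D$, every source set with $|S|\le N/2$, and all start times.

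(i) The output $\Xi$ of HPS is sound with probability $1-O(N^{-1/4})$.

(ii) For each $s\in S$, $\ \mathbb P(\Delta_s\ge C_*L,\ \Xi\text{ does not find }s)\le Ce^{-cL}$.

(iii) For each $s\in S$ and $0\le j\le L$, $\ \mathbb P(\Delta_s\ge C_*L,\ \xi_s\text{ exists},\ d(s,\xi_s)>j)\le Ce^{-cj}$.

*Proof.* (i) Assume the conclusions of Lemma 2. By Proposition 1(i), we need only consider a node $v$ added in Step 2, with parameters $\rho$ and $k$. If $v$ is not an anchor, Lemma 1(i) gives a path from $v$ to an earlier observed node, on which all times are at most $T_v$. By (a), this path ends outside $B(v,\rho+k)$. Take the $k$ edges following its last visit to distance $\rho$ from $v$. They form a path with cost greater than $\Gamma$ by (b), and at most $\Gamma$ by Lemma 2(ii). This is a contradiction.

(ii) Let $\gamma=1/(4w\log D)$. For a constant $A$ chosen below, set
$$k=\lceil AL\rceil,\qquad\rho=\lceil\gamma k\rceil,\qquad z=c_1\rho/12.$$
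Since $L\le\sqrt{\log N}$, we have $\rho\le k\le m$. Choose $C_*\ge2$ so that $C_*L>4c_2k+4z$. Assume $\Delta_s\ge C_*L$, the event $\mathcal E(s,z)$, and the conclusions of Lemma 2. Lemma 1(iii) with $r=2k$ gives $B(s,2k)\subset I_s$ and $d(s,\xi_s)\le\rho/4$. Thus (a) holds for $v=\xi_s$.

Call a family of cells *bad* if at least half of its cells contain no observed node. A given family of $j$ cells is bad with probability at most $2^jq^{\ell j/2}$. By (2), the probability that a bad connected family of at least $k/w$ cells meets $B(s,2\rho)$ is at most
$$D^{2\rho+1}\sum_{j\ge k/w}e^{-j}\le Ce^{-k/(2w)}.$$
Assume that there is no such family.

A path $P$ in (b) starts in $B(s,2\rho)$ and meets at least $k/w$ cells. At least $k/(2w)$ of them therefore contain an observed node. Every node $u$ in these cells satisfies
$$\rho/2\le3\rho/4-w\le d(s,u)\le5\rho/4+k+w\le2k.$$
Lemma 1(iii) gives $T_u-T_{\xi_s}\ge c_1\rho/4$, and hence
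$$\Phi_{\xi_s}(P)\ge\frac{k}{2w}\Big(\frac{c_1\gamma k}{4}\Big)^\alpha\ge\frac{(c_1\gamma/4)^\alpha}{2w}A^{1+\alpha}\log N.$$
By Lemma 2(i), $\Gamma\le8Dw^{\alpha-1}\kappa^{-1}\log N$, so (b) holds when $A$ is large enough. The excluded events have total probability at most $Ce^{-cL}$.

(iii) Apply Lemma 1 with $z=c_1j/3$ and $r=0$. ∎

**Corollary 1.** In the setting of Theorem 1, there are constants $c',C'>0$ such that HPS outputs exactly $|S|$ nodes w.h.p. whenever $|S|\le e^{c'L}$ and
$$d(s,s')\ge C'(L+|a_s-a_{s'}|)\quad\text{for all distinct }s,s'\in S.$$

*Proof.* On $\mathcal E(s,L)$, we have $\Delta_s\ge\min_{s'\ne s}\{c_1d(s,s')-L-|a_s-a_{s'}|\}\ge C_*L$ for large $C'$. Apply Theorem 1 and a union bound over $S$. ∎

## IV. A Lower Bound for All Estimators

In this section we assume that $q(D-1)>1$. Let $\zeta$ be the unique solution in $(0,1)$ of
$$\zeta=p+q\zeta^{D-1}.\tag{4}$$
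We show that, with limiting probability $1-\zeta^{D+1}$, a second source with a small lead can be erased by changing only unobserved infection times. We then show that the resulting times are typical of a single source.

### A. Testing One Source Against Two

Let $G$ be a uniformly random simple $D$-regular graph, with $DN$ even. Let $o$ and $x$ be independent uniform nodes, and define $\lambda>0$ by $(D-1)\mathbb Ee^{-\lambda\tau_e}=1$. We use four known facts.

- **(F1)** The variable $\tau(o,x)-\lambda^{-1}\log N$ converges in distribution to a finite random variable [16, Theorems 1.2, 1.3 and 1.6].
- **(F2)** The configuration model pairs $D$ half-edges per node uniformly at random. It is simple with probability bounded away from zero, and conditioned on this it has the law of $G$ [17].
- **(F3)** There is $\iota>0$ such that w.h.p. every set of $i\le N/2$ nodes of $G$ has at least $\iota i$ outgoing edges [18]. In particular, $G$ is connected w.h.p.
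- **(F4)** In a branching process with bounded offspring of mean $\nu>1$, the size of generation $n$ divided by $\nu^n$ has a positive limit almost surely on survival [19].

Given a deterministic $\Delta=\Delta_N$, let $a_0=\lambda^{-1}\log N-\Delta$, and let $a$ be independent and uniform on $[a_0,a_0+1]$. Under hypothesis $\mathsf H_0$, the only source is $o$, starting at time $0$. Under $\mathsf H_1$, the node $x$ is also a source, starting at time $a$. We construct both outcomes from the same delays:
$$T^0_v=\tau(o,v),\qquad T^1_v=\min\{T^0_v,\ a+\tau(x,v)\}.$$
By (F1), the lead $\Delta_x=T^0_x-a$ differs from $\Delta$ by a term bounded in probability.

A *test* $\varphi\in[0,1]$ is the probability of declaring two sources. It is a function of $G$, $o$, $\mathcal V$ and the observed timestamps, and may depend on $\Delta$, $p$ and the delay distribution.

**Theorem 2.** Suppose that Assumption 1 holds and $q(D-1)>1$. There is a constant $c_*>0$ such that, if $\Delta\to\infty$ and $\Delta\le c_*L$, then the following hold.

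(i) Uniformly over all tests,
$$\mathbb E\varphi(T^1)\le\zeta^{D+1}+\mathbb E\varphi(T^0)+o(1).$$

(ii) The test $\mathbf 1\{|\Xi_0|\ge2\}$ has false alarm probability zero, and its detection probability tends to $\zeta^{D+1}$.

For the proof, we assume from now on that $\Delta\to\infty$ and $\Delta\le L$. The constant $c_*\le1$ is chosen last.

### B. The Neighborhood of the Second Source

**Lemma 3.** There are constants $K\ge1$ and $\delta>0$ such that the following hold under $\mathsf H_1$, with $R=\lceil K\Delta\rceil$, $\epsilon=D^{-2R}$ and $B_x=B(x,R+2)$.

(i) W.h.p., $o\notin B_x$ and $\Delta/2\le\Delta_x\le2\Delta$, and every $v\in B_x$ satisfies $|T^1_v-a_0|\le2c_2R-1$ and $T^0_v\notin[a-\epsilon,a]$.

(ii) W.h.p., $e^{\delta\Delta}\le|I_x|\le N^{1-\delta}$.

(iii) W.h.p., $\xi_x$ exists, the set $U$ of nodes of $I_x$ earlier than $\xi_x$ has $|U|\le R$, and each neighbor $v$ of $U$ outside $U\cup\{\xi_x\}$ has $T^1_v>T^1_{\xi_x}+\epsilon$.

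(iv) With probability at least $\zeta^{D+1}-o(1)$, the node $\xi_x$ is certified.

(v) With probability at least $1-\zeta^{D+1}-o(1)$, a hidden path inside $B(x,R)$, with at most $2R$ edges, joins $\xi_x$ to a node $y$ with $T^0_y<a$.

*Proof.* Fix $g$ with $1<g<q(D-1)$. Let $j=\lceil3\Delta/c_1\rceil$ and $n=R-1$, and choose $K$ so that $g^n\ge D^{3j}$ for large $N$. We have $|B_x|\le D^{R+3}=N^{o(1)}$. Exploring $B_x$ in the configuration model closes a cycle with probability at most $N^{-1+o(1)}$. By (F2), $B_x$ is therefore a tree w.h.p., and it avoids $o$ w.h.p. The event $\mathcal E(x,\sqrt\Delta)$ also holds w.h.p.

(i) The bounds on $\Delta_x$ follow from (F1). They imply $T^1_x=a$, so on $B_x$ we have
$$|T^1_v-a_0|\le1+c_2(R+2)+\sqrt\Delta\le2c_2R-1.$$
Since $a$ is independent of $G$, $x$ and $T^0$, the last claim fails with probability at most $\epsilon D^{R+3}\to0$.

(ii) Lemma 1(iii) gives, w.h.p.,
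$$B(x,\Delta/(5c_2))\subset I_x.\tag{5}$$
This ball is a $D$-regular tree up to its boundary, which proves the lower bound for small $\delta$.

For the upper bound, let $\delta_1=c_1/(4\log D)$ and $t_1=(\lambda^{-1}+\delta_1)\log N$. A node $v\in I_x$ has $a+\tau(x,v)\le T^0_v$. Thus either $T^0_v>t_1$ or $\tau(x,v)\le\delta_1\log N+\Delta$. On $\mathcal E(x,\sqrt\Delta)$, nodes of the second kind lie within distance $\log N/(2\log D)$ of $x$, so there are at most $D\sqrt N$ of them.

To count nodes of the first kind, consider the process $T^0$. By (F1) and Markov's inequality, w.h.p. half of all nodes are infected by time $t_1-\frac12\delta_1\log N$. Fix a graph satisfying (F3). When $i\le N/2$ nodes remain uninfected, at least $\iota i$ edges lead to them from infected nodes. Given the past, the residual delays of these edges are independent and have hazard rates at least $h_0$. The wait for the next infection is thus dominated by an exponential variable of rate $h_0\iota i$.

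Let $\delta_2=\min(1/2,\,h_0\iota\delta_1/4)$. A sum of independent such variables over $N^{1-\delta_2}<i\le N/2$ has mean at most $\frac14\delta_1\log N+O(1)$ and bounded variance. By Chebyshev's inequality, w.h.p. at most $N^{1-\delta_2}$ nodes have $T^0_v>t_1$. The upper bound follows for $\delta\le\delta_2/2$.

(iii) Extend the tree $B(x,n)$ to an infinite $D$-regular tree $\mathbb T$, with fresh independent delays and observation marks. In $\mathbb T$, let $\xi$ be the observed node with the smallest passage time $t_*$ from $x$, and let $U'$ be the set of nodes with smaller passage time. Almost surely, passage times in $\mathbb T$ are distinct, and only finitely many lie below any given value. Their law does not depend on $N$. Hence, w.h.p.:

- $|U'|\le R$;
- no passage time lies in $(t_*,t_*+\epsilon]$;
- every node with passage time at most $t_*+1$ has depth less than $\sqrt\Delta$.

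The last property implies that the paths from $x$ with delay at most $t_*+1$ are the same in $G$ and in $\mathbb T$. By (5), their nodes and all the neighbors of those nodes lie in $I_x$. Therefore $\xi_x=\xi$ and $U=U'$, and the claim follows.

(iv) Let $Z$ be the component of $\xi$ in the subgraph of $\mathbb T$ induced by $\xi$ and the unobserved nodes. It contains $U'$. Condition on the delays, and reveal the marks in order of passage time until $\xi$ appears. Then $\mathbb P(|U'|=i)=q^ip$, and the remaining marks are independent.

When $|U'|=i$, the subtree $U'\cup\{\xi\}$ has $D+(D-2)i$ outside neighbors. Each independently fails to start an infinite outward path of unobserved nodes with probability $\zeta$. Using (4),
$$\mathbb P(|Z|<\infty)=\sum_{i\ge0}q^ip\,\zeta^{D+(D-2)i}=\frac{p\zeta^D}{1-q\zeta^{D-2}}=\zeta^{D+1}.$$
Thus $Z\subset B(x,\sqrt\Delta)$ with probability $\zeta^{D+1}-o(1)$. On this event and (5), every hidden path in $G$ from $\xi_x$ ends in $I_x$. Hence $\xi_x$ is certified.

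(v) Let $Y$ be the set of nodes of $Z$ at depth $n$. By (F4), $|Y|\ge g^n$ with probability $1-\zeta^{D+1}-o(1)$.

We next show that the set $A=\{v:T^0_v<a\}$ is large. Follow the fastest path from $o$ to $x$ backwards for $j$ steps, stopping if it reaches $o\in A$. By (i) and $\mathcal E(x,\sqrt\Delta)$, the node $j$ steps back has time at most $a+2\Delta-c_1j+\sqrt\Delta<a$. So $d(x,A)\le j$ w.h.p. On the other hand, $x$ is uniform and independent of $(G,A)$. If $|A|<ND^{-2j}$, the conditional probability that $d(x,A)\le j$ is at most $D^{1-j}\to0$. It follows that, w.h.p.,
$$|A|\ge J:=\lceil ND^{-2j}\rceil=N^{1-o(1)}.\tag{6}$$

Now work in the configuration model. Expose the first $n$ levels around $x$ by pairing the half-edges of nodes at depth less than $n$. When these levels form a tree, generate $\mathbb T$ and $Y$ as above, and suppose that $|Y|\ge g^n$. Each node of $Y$ still has unpaired half-edges.

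Next, run the infection from $o$ alone. Whenever a node is infected, pair its remaining half-edges and draw their delays. As long as no infected node is in or adjacent to $Y$, each pairing hits $Y$ with conditional probability at least $g^n/(DN)$. Each infected node outside $B(x,n)\cup\{o\}$ is reached through a distinct newly paired edge, so infecting $J$ nodes requires at least $J/2$ pairings. The probability that $J$ nodes become infected, with none of them in or adjacent to $Y$, is therefore at most
$$\exp\Big(-\frac{Jg^n}{2DN}\Big)\le\exp(-D^{j-1}/2)\to0.$$
By (F2), this event also has vanishing probability for $G$.

By (6), the first $J$ nodes infected from $o$ belong to $A$. Thus, with probability $1-\zeta^{D+1}-o(1)$, some $y\in A$ is in or adjacent to $Y$. Go from $\xi_x$ through $Z$ to the corresponding node of $Y$, and then to $y$, stopping at the first visit to $y$. This is the required path. ∎

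### C. Erasing the Second Source

Fix a connected $G$, the node $o$ and the set $\mathcal V$. We consider time vectors $t\in\mathbb R^V$ with $t_o=0$. Densities refer to the remaining $N-1$ coordinates.

**Definition 3.** Let $y\in V$ and $B_y=B(y,R+2)$. For $W\subset B(y,R)\setminus\mathcal V$, let $\Omega_{y,W}(t)$ be the set of vectors $t'$ such that:

- $t'=t$ outside $W$;
- $|t'_v-a_0|\le2c_2R$ for $v\in W$;
- every node of $B(y,R+1)$ has an earlier neighbor under $t'$.

We call $t$ *erasable at $y$* if $o\notin B_y$, $|t_v-a_0|\le2c_2R$ on $B_y$, and some such $W$ satisfies
$$|W|\le3R,\qquad\operatorname{vol}\Omega_{y,W}(t)\ge D^{-7R^2}.$$
Here the volume is $|W|$-dimensional, and a point has zero-dimensional volume one. To *erase* $y$, take the first such $W$ in a fixed order and draw $t'$ uniformly from $\Omega_{y,W}(t)$.

This operation inspects only the coordinates in $B_y$, and it preserves every observed timestamp. Let $\mathcal G$ be the event that $G$ is connected, $T^0_x>a$, and $T^1$ is erasable at $x$. On $\mathcal G$, let $T'$ be the result of erasing $x$.

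**Lemma 4.** $\mathbb P(\mathcal G)\ge1-\zeta^{D+1}-o(1)$.

*Proof.* Assume the events in Lemma 3(i), (iii) and (v). Follow the path in (v) from $\xi_x$, and stop at its first node $y_0$ with $T^1_{y_0}<a$. Then $T^1_{y_0}=T^0_{y_0}<a-\epsilon$. Let $W_1$ be the interior of this shortened path, on which $T^1\ge a$, and let $W_2=U\setminus W_1$. The set $W=W_1\cup W_2$ is unobserved, lies in $B(x,R)$, and has at most $3R$ nodes.

Give $W_1$ new times in $(a-\epsilon,a)$ that increase from $y_0$ towards $\xi_x$. The set $U\cup\{\xi_x\}$ is connected and contains $x$. Give $W_2$ new times in $(T^1_{\xi_x},T^1_{\xi_x}+\epsilon)$ that increase in the order of a breadth-first search of this set from $\xi_x$. These assignments have volume at least
$$\epsilon^{|W|}/|W|!\ge(\epsilon/3R)^{3R}\ge D^{-7R^2},$$
and all new times are within $2c_2R$ of $a_0$.

It remains to check that every $v\ne o$ now has an earlier neighbor. A node of $W_1\cup\{\xi_x\}$ has its predecessor on the path from $y_0$. A node of $W_2$ has its parent in the search. Any other $v\ne o$ is not a source, so it had an earlier neighbor $u$ under $T^1$. If $u\notin W_2$, the time of $u$ has not increased. If $u\in W_2$, its new time is below $T^1_{\xi_x}+\epsilon<T^1_v$ by Lemma 3(iii). ∎

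The next lemma compares the law of $T'$ with that of a single-source infection.

**Lemma 5.** Given $G$, $o$ and $\mathcal V$, there are functions $X_y(t)$, $y\in V$, with the following properties.

(i) $X_y(t)$ depends only on the coordinates of $t$ in $B_y$.

(ii) $0\le X_y\le\exp(CR^{1+\alpha})$.

(iii) With $X=N^{-1}\sum_yX_y$, every nonnegative measurable function $\Psi$, which may also depend on $G$, $o$ and $\mathcal V$, satisfies
$$\mathbb E[\Psi(T')\mathbf 1_{\mathcal G}]=\mathbb E[\Psi(T^0)X(T^0)].\tag{7}$$

*Proof.* Set $X_y=0$ if $G$ is disconnected or $o\in B_y$. Otherwise, let
$$\psi_v(t)=\sum_{u:\,uv\in E,\ t_u<t_v}h(t_v-t_u).$$
The density of $T^0$ is
$$\pi_0(t)=\prod_{uv\in E}\bar F(|t_u-t_v|)\prod_{v\ne o}\psi_v(t).$$
To verify this, specify for each $v\ne o$ the earlier neighbor that infects it. These choices form a tree rooted at $o$, and the map from its edge delays to $t$ has unit Jacobian. A tree edge contributes $f=h\bar F$ at its time difference. Every other edge must have delay greater than its time difference, and contributes $\bar F$. Summing over the choices gives $\pi_0$.

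The same argument applies to forests rooted at $o$ and $y$. Given $x=y$, the law of $T^1$ restricted to $\{T^0_y>a\}$ therefore has density
$$\pi_y(t)=\mathbf 1\{a_0\le t_y\le a_0+1\}\prod_{uv\in E}\bar F(|t_u-t_v|)\prod_{v\ne o,y}\psi_v(t).$$
Consequently, given $x=y$, the law of $T'$ restricted to $\mathcal G$ has density
$$\sum_W\int\mathbf 1\{t\text{ is erasable at }y\text{ and selects }W,\ t'\in\Omega_{y,W}(t)\}\,\frac{\pi_y(t)}{\operatorname{vol}\Omega_{y,W}(t)}\,dt_W\tag{8}$$
at $t'$, where $t=t'$ outside $W$.

The products $\pi_y(t)$ and $\pi_0(t')$ differ only in $O(R)$ factors. These belong to the edges meeting $W$, and to $y$, the nodes of $W$ and their neighbors. They involve only coordinates in $B_y$. When the indicator in (8) equals one, all the time differences in these factors are at most $4c_2R$. Each of the nodes concerned also has an earlier neighbor under $t'$, so that $\psi_v(t')\ge h_0$. By (1), the ratio of each pair of corresponding factors is at most $\exp(CR^\alpha)$.

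Define $X_y(t')$ by replacing $\pi_y(t)$ in (8) with the product of these ratios. Then (8) equals $\pi_0(t')X_y(t')$, and (i) holds. Averaging over $y$ gives (iii).

For (ii), the product of the ratios is at most $\exp(O(R^{1+\alpha}))$. There are at most $(|B_y|+1)^{3R}=\exp(O(R^2))$ sets $W$. The range of integration has volume at most $(4c_2R)^{3R}$, and the reciprocal of the volume in (8) is at most $D^{7R^2}$. Since $\alpha\ge1$, the bound follows. ∎

### D. Proof of Theorem 2

(i) Since $R\le2K\Delta\le2Kc_*L$, Lemma 5(ii) lets us choose $c_*$ so that $X_y\le N^{\delta/2}$ for all $y$.

On $\mathcal G$, the vectors $T'$ and $T^0$ differ only on $I_x\cup W$. By Lemma 5(i), $X_y(T')\ne X_y(T^0)$ for at most $(|I_x|+3R)D^{R+3}$ nodes $y$. By Lemma 3(ii), outside an event of probability $o(1)$ we thus have, on $\mathcal G$,
$$|X(T')-X(T^0)|\le N^{-1}\cdot N^{1-\delta+o(1)}\cdot N^{\delta/2}\to0.\tag{9}$$

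Write $X^0=X(T^0)$ and $\chi(u)=\min\{(u-1)_+,1\}$. The function $\chi$ is nonnegative, bounded and Lipschitz. Taking $\Psi=\chi\circ X$ in (7) and using (9), we obtain
$$\mathbb E[X^0\chi(X^0)]=\mathbb E[\chi(X(T'))\mathbf 1_{\mathcal G}]\le\mathbb E\chi(X^0)+o(1).$$
Hence the nonnegative variable $(X^0-1)\chi(X^0)$ has expectation tending to zero. For every $\eta\in(0,1)$ we have $(u-1)_+\le\eta+\eta^{-1}(u-1)\chi(u)$, and so
$$\mathbb E(X^0-1)_+\to0.\tag{10}$$

A test sees the same timestamps under $T^1$ and $T'$. Therefore (7) gives
$$\mathbb E\varphi(T^1)\le\mathbb P(\mathcal G^c)+\mathbb E[\varphi(T^0)X^0]\le\mathbb P(\mathcal G^c)+\mathbb E\varphi(T^0)+\mathbb E(X^0-1)_+.$$
Lemma 4 and (10) prove the claim, with an error term that does not depend on $\varphi$.

(ii) Under $\mathsf H_0$, Proposition 1(i) gives $|\Xi_0|\le1$, where nodes that are never infected are ignored. Under $\mathsf H_1$, the earliest observed node is certified. By Lemma 1(ii) applied at $o$, its time is less than $a$ w.h.p., so it differs from $\xi_x$. Lemma 3(iv) now gives a detection probability of at least $\zeta^{D+1}-o(1)$, and part (i) gives the matching upper bound. ∎

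### E. Discussion

Theorem 2 averages over graphs, source locations and start times, so it also rules out uniform guarantees.

**Corollary 2.** Suppose that Assumption 1 holds and $p<1-1/(D-1)$. No estimator satisfies both of the following uniformly over connected graphs with degrees at most $D$, sets of at most two sources, and start times:

(i) Its output is sound w.h.p.

(ii) For each source $s$, $\ \mathbb P(\Delta_s\ge c_*L/2,\ s\text{ is not found})\to0$.

*Proof.* Take $\Delta=c_*L$. Under $\mathsf H_1$, both leads are at least $c_*L/2$ w.h.p., by Lemma 3(i) and because $\Delta_o\ge a$. Declare two sources when the estimator outputs at least two nodes. This test has vanishing false alarm probability and detection probability tending to one, contradicting Theorem 2(i). ∎

The two bounds can be compared within the same testing problem. If $2C_*L\le\Delta\le\lambda^{-1}\log N$, then (F1) and Theorem 1 show that HPS decides correctly w.h.p. under both hypotheses. If $\Delta=c_*L$, then the second source infects at least $e^{\delta c_*L}$ nodes w.h.p., by Lemma 3(ii). Yet every test with vanishing false alarm probability misses it with probability at least $1-\zeta^{D+1}-o(1)$. For $D=3$, equation (4) gives $\zeta=p/(1-p)$, and the optimal limiting detection probability below the threshold is $(p/(1-p))^4$.

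## V. Conclusion

We have determined, up to a constant factor, the worst-case lead needed to detect an additional source in bounded-degree networks with $p<1-1/(D-1)$. It is of order $(\log N)^{1/3}$ for truncated Gaussian delays and $(\log N)^{1/2}$ for exponential delays. For diverging leads below this scale on random regular graphs, the order rule underlying MSR is already asymptotically optimal. Above this scale, HPS succeeds on every network in the class without knowing the diffusion parameters.

Our results are asymptotic, keep $D$ and $p$ fixed, and assume a common delay distribution for all sources. The constants $c_*$ and $C_*$ have not been optimized and do not match. Whether the threshold has a sharp constant, and how it behaves when $p$ tends to zero with $N$, remain open.
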